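\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Task Relationships Before the Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multitask strategies with a learned graph usually fit the local models first and then infer how they are related. We determine how much data the relationships themselves require. The $M$-dimensional tasks follow a Gaussian Markov Random Field with known variances and an unknown, positive definite generalized Laplacian. Each agent observes $n$ standard Gaussian regressors through a known, informative, but otherwise arbitrary single-index channel with generative exponent $s_k$. Consider a connected network of fixed size in which some agent has exponent one, as in linear or logistic regression. We prove that the correlation between tasks $k$ and $\ell$ can be estimated consistently if and only if
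\[
n\gg M^{1-1/(s_k+s_\ell)} .
\]
The whole graph can therefore be learned while every task is still unknown. A single-pass strategy with one broadcast attains this threshold. Its error rate is minimax optimal when at least two agents have exponent one and $n$ is at most a small multiple of $M$. If no agent has exponent one, order $M$ samples are necessary and sufficient. Order $M$ samples are also necessary for relating two agents with exponents above one through rotation-equivariant non-cooperative estimates.
\end{abstract}

\noindent\textbf{Keywords:} Multitask learning, graph learning, Gaussian Markov Random Field, single-index models, minimax estimation.

\section{Introduction}
Agents in a learning network often pursue tasks that are related but not equal. Multitask learning gives each of the $K$ agents its own parameter vector $w_k\in\mathbb{R}^M$ and couples these vectors through a graph~\cite{nassif}. With local costs $J_k$ and a Laplacian $L$, a standard formulation is
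\begin{equation}
\min_{w_1,\dots,w_K}\ \sum_{k}J_k(w_k)+\frac{\eta}{2}\sum_{k,\ell}L_{k\ell}\,w_k^\top w_\ell .
\end{equation}

The Laplacian is seldom known. Wan and Vlaski~\cite{wan1} model the tasks as a Gaussian Markov Random Field (GMRF), run stochastic gradient descent at each agent without cooperation, and invert the Gram matrix of the iterates. Every feature is one draw of the field, so a large $M$ helps. A decentralized version appears in~\cite{wan2}. Both analyses take place in steady state, after each agent has approximately solved its own problem. Reaching that state takes at least order $M$ samples per agent, while cooperation matters most when data are scarcer than this. It is natural to ask whether the tasks have to be learned first.

For linear models they do not. Quadratic functionals of a regression vector can be estimated from about $\sqrt M$ samples~\cite{verzelen,kong}, and~\cite{kong} also treats logistic models. Related work estimates inner products of sparse regression vectors~\cite{guo} and learns a coordinate prior from sublinear samples~\cite{fan}. The $\sqrt M$ estimators rely on a correlation between the label and a linear function of the regressor. Many sensors, such as those that measure only intensity, have no such correlation.

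A separate literature studies the recovery of one parameter vector from general nonlinear observations~\cite{mondelli,dudeja,damian}. There the computational difficulty is described by the \emph{generative exponent} of Damian, Pillaud-Vivien, Lee and Bruna~\cite{damian}. It is also known that learning an easy direction can unlock a hard one~\cite{abbe,troiani}. These recovery results operate with at least order $M$ samples.

We show that a vanishing amount of knowledge about one easy task already unlocks the \emph{relationships} among hard tasks, and we find the exact threshold. Let $s_k$ be the exponent of agent $k$, and call the agent an \emph{anchor} if $s_k=1$. We assume Gaussian regressors, known single-index channels, known task variances and a positive definite Laplacian. For a connected network of fixed size with $n$ samples per agent, we prove the following.
\begin{itemize}
\item With one anchor anywhere in the network, the correlation of tasks $k$ and $\ell$ is learnable if and only if $n\gg M^{1-1/(s_k+s_\ell)}$. The lower bound holds for all estimators, with no computational or smoothness assumptions (Theorems~\ref{th:up} and~\ref{th:low}).
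\item Let $s^\star$ be the sum of the two largest exponents. With at least two anchors and $M^{1-1/s^\star}\ll n\le cM$, the minimax rate in probability for $\|\widehat L-L\|^2$ is $M^{s^\star-1}/n^{s^\star}$.
\item Without an anchor, the threshold is of order $M$ (Theorem~\ref{th:none}).
\item If $s_k,s_\ell\ge2$ and each agent reports one rotation-equivariant non-cooperative estimate, order $M$ samples are needed even when anchors are present (Theorem~\ref{th:nc}).
\end{itemize}
For example, two intensity sensors on their own need order $M$ samples to learn how they are related. Once a linear sensor joins them, the threshold drops to $M^{3/4}$, and their relationships with the linear sensor appear at $M^{2/3}$. We also obtain the threshold for growing networks.

Vectors are columns, and $\|\cdot\|$ is the Euclidean or spectral norm. Limits are taken as $M\to\infty$, and $x\gg y$ means $x/y\to\infty$. We write $\He_j$ for the probabilists' Hermite polynomials and $h_j=\He_j/\sqrt{j!}$. The positive constants $c,C$ do not depend on $M$ or $n$ and may change from line to line.

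\section{Gaussian Markov Random Field}
A \emph{generalized Laplacian} is a positive definite matrix whose off-diagonal entries are nonpositive. The number $-L_{k\ell}$ is the weight of edge $(k,\ell)$. The inverse has nonnegative entries, and all of them are positive when the graph is connected.

\begin{assumption}[GMRF model]\label{as:1}
The tasks satisfy
\begin{equation}
\operatorname{col}\{w_1,\dots,w_K\}\sim\mathcal N\big(0,\,M^{-1}\Sigma\otimes I_M\big),\qquad \Sigma=L^{-1},
\end{equation}
where $L$ is an unknown generalized Laplacian and $\Sigma_{kk}=1$ for all $k$.
\end{assumption}

The unit diagonal means that the task variances are known and have been scaled out. After this scaling, the model contains the priors of~\cite{wan2}. The singular prior of~\cite{wan1} also forces $\sum_kw_k=0$, and we do not treat that constraint.

\section{Local Observation Models}
\begin{assumption}[Data]\label{as:2}
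Given the tasks, all samples are independent. Agent $k$ holds $n$ pairs $(u,d)$ with
\begin{equation}
u\sim\mathcal N(0,I_M),\qquad d\sim P_k(\,\cdot\mid u^\top w_k).
\end{equation}
The channels $P_k$ are known Markov kernels on $\mathbb R$ from a fixed finite list. Each is informative: if $z\sim\mathcal N(0,1)$ and $d\sim P_k(\cdot\mid z)$, then $d$ and $z$ are not independent.
\end{assumption}

For such a pair $(z,d)$, the generative exponent~\cite{damian} is
\begin{equation}
s_k=\min\{j\ge1:\ \E[\He_j(z)\mid d]\not\equiv0\}.
\end{equation}
It is finite because the Hermite polynomials are complete. Linear and logistic regression have $s_k=1$, and phase retrieval has $s_k=2$. Let $\cA=\{k:s_k=1\}$ be the set of anchors, and put $s^\star=\max_{k\ne\ell}(s_k+s_\ell)$.

\begin{assumption}[Anchors]\label{as:3}
For a fixed $\rho\in(0,1/8]$, we have $|\cA|\ge\rho K$, and $L$ belongs to the class $\mathfrak L$ of Laplacians in Assumption~\ref{as:1} with
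\begin{equation}
\Sigma\succeq\rho I,\qquad \frac1{|\cA|}\sum_{j\in\cA}\Sigma_{jk}\ge\rho\quad\text{for all }k .
\end{equation}
\end{assumption}

Every fixed connected network with an anchor satisfies this for some $\rho$. Unless we say that $K$ is fixed, it may grow with $M$. The results are governed by
\begin{equation}\label{eq:R}
R_{k\ell}=\frac{n^2}{M}\,a^{s_k+s_\ell-2},\qquad a=\min\Big\{1,\frac{Kn}{M}\Big\}.
\end{equation}
For fixed $K$ and $n\le M$, we have $R_{k\ell}\asymp M(n/M)^{s_k+s_\ell}$.

The labels depend on the tasks only through their projections on the span of the $Kn$ regressors. Hence every estimator of $w_k$, even one that knows $L$, has mean-square error at least $1-Kn/M$. No task can be learned when $Kn=o(M)$.

\section{Laplacian Estimation}
By the definition of $s_k$, there is a bounded function $T_k$ with $\E T_k(d)=0$ and $\E[T_k(d)\He_{s_k}(z)]=1$. Each agent splits its samples into two halves. Let $\widehat\E_{k,1}$ and $\widehat\E_{k,2}$ denote the averages over them.

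First, the anchors form a direction $e$, which is broadcast:
\begin{equation}\label{eq:step1}
x=\frac1{|\cA|}\sum_{j\in\cA}\widehat\E_{j,1}[T_j(d)\,u],\qquad e=\frac{x}{\|x\|}.
\end{equation}
Second, each agent computes, with $s=s_k$,
\begin{equation}\label{eq:step2}
y_k=\widehat\E_{k,2}\Big[T_k(d)\big(\He_{s-1}(e^\top u)\,u-(s-1)\He_{s-2}(e^\top u)\,e\big)\Big],\qquad
\widehat w_k=\frac{y_k}{|e^\top y_k|^{1-1/s}} .
\end{equation}
The vector $y_k$ is a stochastic gradient at $e$ of $s^{-1}\E[T_k(d)\|w\|^s\He_s(u^\top w/\|w\|)]$. Hermite objectives of this kind are used for recovery in~\cite{dudeja,damian}. Finally, following the Gram matrix construction of~\cite{wan1}, set
\begin{equation}\label{eq:est}
\widehat\Sigma_{k\ell}=\widehat w_k^\top\widehat w_\ell\quad(k\ne\ell),\qquad \widehat\Sigma_{kk}=1,\qquad \widehat L=\widehat\Sigma^{\dagger}.
\end{equation}
Each agent makes one pass over its data, performs $O(nM)$ operations, and sends at most two vectors.

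\section{Estimation Quality Analysis}
\begin{theorem}[Laplacian estimation error]\label{th:up}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $n\le M$ and $R_{k\ell}\to\infty$. Then, uniformly over $\mathfrak L$,
\begin{equation}
\widehat\Sigma_{k\ell}-\Sigma_{k\ell}=O_P\big(R_{k\ell}^{-1/2}\big).
\end{equation}
If $K$ is fixed and $M^{1-1/s^\star}\ll n\le M$, then $\|\widehat L-L\|^2=O_P(M^{s^\star-1}/n^{s^\star})$.
\end{theorem}

\begin{proof}
Let $\phi_k(z)=\int T_k\,dP_k(\cdot\mid z)$ and $\mu_k(r)=r^{-s_k}\E[\phi_k(rz)\He_{s_k}(z)]$. Then $\mu_k(1)=1$. Since $\phi_k$ is bounded, a change of variables shows that $\mu_k$ is smooth near $1$. Write $\mu_k=\mu_k(\|w_k\|)=1+O_P(M^{-1/2})$ and $\beta_k=e^\top w_k$.

For unit vectors $\theta$ and $f\perp e$, the conditional means of $\He_s(e^\top u)$ and $\He_{s-1}(e^\top u)f^\top u$ given $\theta^\top u=z$ are $(e^\top\theta)^s\He_s(z)$ and $(e^\top\theta)^{s-1}(f^\top\theta)\He_s(z)$. These two polynomials are the components along $e$ and $f$ of the vector that multiplies $T_k$ in~\eqref{eq:step2}. Therefore
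\begin{equation}\label{eq:y}
y_k=\mu_k\beta_k^{s_k-1}w_k+\xi_k .
\end{equation}
Given the tasks and $e$, the vectors $\xi_k$ are independent and centered, with covariance at most $(C/n)I$.

The same identity applies to~\eqref{eq:step1}. For an anchor, $\|\mu_jw_j-w_j\|\le C\,\big|\|w_j\|-1\big|$. So the conditional mean of $x$ is within $O_P(M^{-1/2})$ of the average anchor task, and its conditional covariance is at most $CI/(Kn)$. It follows that $x^\top w_k\ge\rho-o_P(1)$ and $\|x\|^2=O_P(1/a)$. Thus $\beta_k>0$ with probability tending to one, and $1/\beta_k=O_P(a^{-1/2})$.

On this event,
\[
\widehat w_k=\frac{\mu_kw_k+\beta_k^{1-s_k}\xi_k}{|\mu_k+\beta_k^{-s_k}e^\top\xi_k|^{1-1/s_k}} .
\]
Since $n/M\le a\le1$, we have $R_{k\ell}\le\min\{M,na^{s_k},na^{s_\ell}\}$. Hence the denominators for $k$ and $\ell$ are $1+O_P(R_{k\ell}^{-1/2})$. The terms $\beta_k^{1-s_k}\xi_k^\top w_\ell$, $\beta_\ell^{1-s_\ell}\xi_\ell^\top w_k$ and $w_k^\top w_\ell-\Sigma_{k\ell}$ are $O_P(R_{k\ell}^{-1/2})$. Finally, $\xi_k^\top\xi_\ell=O_P(\sqrt M/n)$, so $\beta_k^{1-s_k}\beta_\ell^{1-s_\ell}\xi_k^\top\xi_\ell=O_P(R_{k\ell}^{-1/2})$. This proves the first claim. The second follows because inversion is uniformly Lipschitz near matrices with $\Sigma\succeq\rho I$.
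\end{proof}

The converse is harder. A second-moment comparison with pure noise fails, because the data reveal other entries of $\Sigma$ long before they reveal $\Sigma_{k\ell}$. We instead build a reference law that retains this other information.

We write $\PP\lhd\QQ$ (contiguity) if $\QQ(B_M)\to0$ implies $\PP(B_M)\to0$. This relation is transitive and passes to marginals. Suppose that $\PP$ and $\QQ$ give some variable the same law. If the conditional $\chi^2$ or Kullback--Leibler divergence given that variable is $O_P(1)$, then $\PP\lhd\QQ$. If it is $o_P(1)$, then $\|\PP-\QQ\|_{\rm TV}\to0$.

The bounds below use only the identities $\E[\He_j(z)\mid d]=0$ for $1\le j<s$, which survive quantization of $d$. Our reference laws commute with quantization, and any event can be approximated under both laws by an event involving quantized labels. In the proofs of the lower bounds we may therefore assume that the labels take finitely many values. The likelihood ratios below then exist, and no constant depends on the number of values.

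\begin{lemma}[Likelihood overlap]\label{le:1}
Fix a channel with exponent at least $s$, a vector $b$ and a number $v>0$. For a unit vector $\theta\perp b$, let $P_\theta$ be the law of one sample under $w=b+v\theta$. Let $Q_{b,v}$ be the law obtained by replacing $u^\top\theta$ with an independent $g\sim\mathcal N(0,1)$. Then, with $q=\theta^\top\theta'$,
\begin{equation}
\Psi(q):=\int\frac{dP_\theta\,dP_{\theta'}}{dQ_{b,v}}=1+\sum_{j\ge1}\lambda_jq^j,\qquad0\le\lambda_j\le1 .
\end{equation}
Moreover, $\lambda_j\le C\varepsilon^{2(s-j)}$ for $j<s$, where $\varepsilon^2=\|b\|^2+|v^2-1|$ and $C$ depends only on $s$.
\end{lemma}

\begin{proof}
Write $u^\top b=\|b\|t$ with $t\sim\mathcal N(0,1)$, and let $d$ be the output for the input $\|b\|t+vg$. The likelihood ratio has the Hermite expansion $\sum_j\zeta_j(t,d)h_j(u^\top\theta)$, where $\zeta_j=\E[h_j(g)\mid t,d]$. Under $Q_{b,v}$, the pair $(u^\top\theta,u^\top\theta')$ is independent of $(t,d)$. This gives the series, with $\lambda_j=\E\zeta_j^2\le1$.

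For the last claim we may assume that $\varepsilon$ is positive and below a small constant. For $0\le\eta\le\varepsilon$, let $p_\eta(z\mid t)$ be the normal density with mean $\eta t\|b\|/\varepsilon$ and variance $1+\eta^2(v^2-1)/\varepsilon^2$. Then $p_\varepsilon$ is the conditional density of the input, and $p_0$ is standard normal. Take $F$ with $\E F(t,d)^2\le1$, and put $\phi(t,z)=\int F(t,\cdot)\,dP(\cdot\mid z)$. We have
\[
\E[F\,h_j(g)]=\frac{(-v)^j}{\sqrt{j!}}\,\E_t\int\phi(t,z)\,\partial_z^jp_\varepsilon(z\mid t)\,dz .
\]
The characteristic function of $p_\eta$ at $\omega$ equals $e^{-\omega^2/2}$ times a function of $\eta\omega$. So the $i$th Taylor coefficient in $\eta$ of $\partial_z^jp_\eta$ is a multiple of $\He_{i+j}(z)p_0(z)$. Its integral against $\phi(t,\cdot)$ vanishes when $i+j<s$. Taylor's formula, the Cauchy--Schwarz inequality and $\E_t\int\phi^2p_\varepsilon\le1$ now give
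\[
|\E[F\,h_j(g)]|\le C\varepsilon^{s-j}\sup_{0\le\eta\le\varepsilon}\Big(\E_t\int\frac{(\partial_\eta^{s-j}\partial_z^jp_\eta)^2}{p_\varepsilon}\,dz\Big)^{1/2}.
\]
The integrand, including the density of $t$, is a polynomial with bounded coefficients times the exponential of a quadratic form close to $-(t^2+z^2)/2$. The integral is therefore bounded. The supremum of the left side over $F$ is $\sqrt{\lambda_j}$.
\end{proof}

We apply Lemma~\ref{le:1} to random directions $\theta=\sum_h\sqrt{\gamma_h}\,\theta_h$, where $h$ takes one or two values. The $\theta_h$ are independent and uniform on the unit spheres of mutually orthogonal subspaces of $b^\perp$, of dimensions $M_h\ge8$. The weights sum to one and satisfy $\gamma_h\le8M_h/M$. For two copies of $\theta$, define
\[
q_h=\theta_h^\top\theta_h',\qquad\Lambda(q)=-\log(1-q^2),\qquad X=\sum_hM_h\Lambda(q_h).
\]
Since $q=\sum_h\gamma_hq_h$, convexity gives $Mq^2\le M\Lambda(q)\le8X$. For independent copies, $q_h^2$ has the $\mathrm{Beta}(\frac12,\frac{M_h-1}2)$ law, so $\E e^{X/4}\le C$. Also,
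$\Psi(q)\le1+\lambda_1|q|+q^2/(1-|q|)\le e^{\lambda_1|q|+2\Lambda(q)}$. Hence
\begin{equation}\label{eq:psi}
0\le\Psi(q)^n\le\exp\Big(\frac{3n\lambda_1}{\sqrt M}\sqrt X+\frac{16n}{M}X\Big).
\end{equation}
The next lemma transfers the tail of $X$ from the prior to the posterior. Using a second moment to control posterior overlaps is a standard idea; see~\cite{banks}.

\begin{lemma}[Posterior overlap]\label{le:2}
Let $n\le M/256$. Let $\Theta$ be a random variable that includes $\theta$, and let $D$ consist of $n$ samples generated from $w=b+v\theta$. Suppose that a function $\widetilde X(\Theta,\Theta')$ satisfies $\E e^{\widetilde X/4}\le C$ for independent copies. If $\Theta,\Theta'$ are instead drawn independently from the posterior given $D$, then
\begin{equation}
\PP(\widetilde X>y)\le C\exp\big(Cn^2\lambda_1^2/M-y/16\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the density of the law of $D$ with respect to $Q=Q_{b,v}^n$. Let $p(D)$ be the posterior probability that $\widetilde X>y$, and let $\E_0,\PP_0$ refer to independent prior copies. By Bayes' rule,
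\[
\PP(\widetilde X>y)=\E_Q[Zp]\le(\E_Q[Z^2p])^{1/2}
=\big(\E_0[\Psi^n;\widetilde X>y]\big)^{1/2}
\le(\E_0\Psi^{2n})^{1/4}\,\PP_0(\widetilde X>y)^{1/4}.
\]
By~\eqref{eq:psi}, $\Psi^{2n}\le\exp(72n^2\lambda_1^2/M+X/4)$. Markov's inequality bounds the last factor.
\end{proof}

\begin{lemma}[Hiding one relationship]\label{le:3}
Let Assumption~\ref{as:2} hold, and let the prior in Assumption~\ref{as:1} have any positive definite correlation matrix $\Sigma$, possibly depending on $M$. Fix $k\ne\ell$, and let $n\le cM$, where $c$ depends only on $s_k,s_\ell$. Put
\[
\varrho=\max\big\{|\Sigma_{k\ell}|,\ |L_{k\ell}|/\sqrt{L_{kk}L_{\ell\ell}}\big\}.
\]
Every subsequence of $M$ has a further subsequence, chosen without reference to $\Sigma$, along which there are laws $\QQ$ for the data with the following properties.
\begin{enumerate}
\item $\QQ$ does not depend on the entry $\Sigma_{k\ell}$.
\item If $\varrho^2R_{k\ell}=O(1)$, then $\PP_\Sigma\lhd\QQ$.
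\item If $R_{k\ell}\to0$, then $\|\PP_\Sigma-\QQ\|_{\rm TV}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $a$ by $\max\{a,M^{-2/5}\}$. This changes $R=R_{k\ell}$ by $o(1)$: if $a$ changes and $s_k+s_\ell\ge3$, the new value of $R$ is at most $M^{-1/5}$. Throughout, $i\in\{k,\ell\}$. Set $\nu_i=na^{s_i-1}/\sqrt M$, so that $R=\nu_k\nu_\ell$. Assume $s_k\le s_\ell$, so that $\nu_\ell\le\nu_k$. Pass to a subsequence on which $\nu_\ell$ is bounded or tends to infinity.

\smallskip\noindent\emph{Step 1: revealing the other agents.}
If $a\le1/2$, let $V$ be a subspace of dimension $\lceil aM\rceil$ that contains the regressors of all agents other than $k,\ell$ and is chosen as a function of them. Otherwise let $V=\mathbb R^M$. Let $\cG_0$ consist of the data of those agents and the projections of their tasks on $V$.

Given $\cG_0$, the pair $(w_k,w_\ell)$ is Gaussian with means $m_k,m_\ell\in V$. In a basis adapted to $V$, its coordinate pairs are independent. Their correlation is $\Sigma_{k\ell}$ on $V^\perp$ and $-L_{k\ell}/\sqrt{L_{kk}L_{\ell\ell}}$ on $V$. Their variances are $1/M$ on $V^\perp$ and at most $1/M$ on $V$. For each $i$, the law of $(\cG_0,w_i)$ does not involve $\Sigma_{k\ell}$.

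Choose a plane $V_0\subset V$ containing $m_k,m_\ell$. Put $V_1=V\cap V_0^\perp$ and $V_2=V^\perp$, omitting $V_2$ if it is trivial, and let $M_h=\dim V_h$. Decompose
\[
w_i=b_i+\sum_hr_{ih}\theta_{ih},\qquad v_i^2=\sum_hr_{ih}^2,
\]
with $b_i\in V_0$, $r_{ih}>0$ and unit vectors $\theta_{ih}\in V_h$. Let $\cG$ consist of $\cG_0$ and all $b_i,r_{ih}$. Given $\cG$, each $\theta_i=(\theta_{ih})_h$ is uniform on a product of spheres.

With probability tending to one, each $r_{ih}^2$ is within a factor $3/2$ of its mean given $\cG_0$, the projection of $w_i$ on $V$ has squared norm at most $3a$, and $|\|w_i\|^2-1|\le a$. In that case
\begin{equation}\label{eq:typ}
\|b_i\|^2+|v_i^2-1|\le7a,\qquad r_{ih}^2/v_i^2\le8M_h/M .
\end{equation}
We restrict attention to such values of $\cG$. Lemma~\ref{le:1} gives $\lambda_j\le Ca^{s_i-j}$ for $j\le s_i$, and so $n\lambda_1/\sqrt M\le C\nu_i$. Write $\Psi_i,q_i,q_{ih},X_i$ for the overlap quantities of agent $i$, and $D_i$ for its data.

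\smallskip\noindent\emph{Step 2: bounded $\nu_\ell$.}
Condition also on the cosines $t_h=\theta_{kh}^\top\theta_{\ell h}$, and let $t=\max_h|t_h|$. Both $\theta_k$ and $\theta_\ell$ remain uniform. We have $|t_h|\le\varrho+O_P(M_h^{-1/2})$ and $R\le aM\le CM_h$. Hence $t^2R=O_P(1)$.

Let $\widetilde\QQ$ be the law obtained by drawing $D_\ell$ from $Q_{b_\ell,v_\ell}^n$ and keeping $(\cG,(t_h),D_k)$ unchanged. The conditional divergence of $\PP_\Sigma$ from $\widetilde\QQ$, averaged over $D_k$, satisfies
\begin{equation}\label{eq:chi}
1+\chi^2=\E\,\Psi_\ell(q_\ell)^n .
\end{equation}
Here the two copies of $(\theta_k,\theta_\ell)$ are drawn from the posterior given $D_k$. Lemma~\ref{le:2}, applied to $D_k$, gives
\begin{equation}\label{eq:tail}
\PP(X_i>y)\le C\exp(C\nu_k^2-y/16),\qquad i=k,\ell .
\end{equation}

Choose $C_0$ large and then $c$ small. On $\{X_\ell>C_0\nu_k^2\}$, inequality~\eqref{eq:psi} gives $\Psi_\ell^{2n}\le e^{X_\ell/64}$. For $y\ge C_0\nu_k^2$, the right side of~\eqref{eq:tail} is at most $Ce^{-y/32}$. This event therefore contributes $O(1)$ to $\E\Psi_\ell^{2n}$.

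On the complement, $|q_\ell|\le C\nu_k/\sqrt M\le Cn/M\le\min\{1/2,Ca\}$. The coefficient bounds give $\Psi_\ell(q_\ell)\le1+Ca^{s_\ell-1}|q_\ell|$, and hence
\begin{equation}\label{eq:small}
\Psi_\ell^{2n}\le\exp\big(C\nu_\ell\sqrt M\,|q_\ell|\big).
\end{equation}
In each posterior copy, $\theta_{\ell h}=t_h\theta_{kh}+(1-t_h^2)^{1/2}\omega_h$, where $\omega_h$ is a uniform unit vector in $V_h$ orthogonal to $\theta_{kh}$. Thus $q_{\ell h}=t_h^2q_{kh}+N_h/\sqrt{M_h}$. The variable $N_h$ collects three inner products with uniform unit vectors, so it is sub-Gaussian with an absolute constant. By~\eqref{eq:typ},
\[
\sqrt M\,|q_\ell|\le C\Big(t^2\sqrt{X_k}+\sum_h|N_h|\Big).
\]
By~\eqref{eq:tail}, $(\sqrt{X_k}-C\nu_k)_+$ is also sub-Gaussian. H\"older's inequality now yields
\begin{equation}\label{eq:second}
\E\Psi_\ell^{2n}\le C\exp(Ct^2R+C\nu_\ell^2)=O_P(1).
\end{equation}
So $\PP_\Sigma\lhd\widetilde\QQ$.

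If $R\to0$, then $\nu_\ell\to0$ and $n/M\to0$. On $\{X_\ell\le C_0\nu_k^2\}$, the exponent in~\eqref{eq:small} is $O(R)$. On the other event $X_\ell$ is tight, so the exponent in~\eqref{eq:psi} tends to zero in probability. The uniform integrability given by~\eqref{eq:second} shows that $\chi^2\to0$ in~\eqref{eq:chi}.

Finally, define $\QQ$ by drawing $D_\ell$ from $Q_{m_\ell,\bar v}^n$ instead, where $\bar v^2=\E[v_\ell^2\mid\cG_0]$. The resulting law of the data does not involve $\Sigma_{k\ell}$. Comparing the Gaussian inputs of the channel bounds the conditional Kullback--Leibler divergence of $\widetilde\QQ$ from $\QQ$ by
\begin{equation}\label{eq:kl}
\frac n2\Big(\frac{\|b_\ell-m_\ell\|^2}{\bar v^2}+\frac{v_\ell^2}{\bar v^2}-1-\log\frac{v_\ell^2}{\bar v^2}\Big)=O_P(n/M).
\end{equation}
This proves all three claims when $\nu_\ell$ is bounded.

\smallskip\noindent\emph{Step 3: $\nu_\ell\to\infty$.}
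Now $R\to\infty$, so the third claim is vacuous and we may assume $\varrho\to0$. Let $\QQ$ make $w_k,w_\ell$ independent given $\cG_0$, with their true conditional marginals. This law does not involve $\Sigma_{k\ell}$.

Consider two standard Gaussian vectors in $\mathbb R^m$ with coordinatewise correlation $r$. Mehler's expansion and its radial part~\cite{kibble} give their divergence from independence:
\begin{equation}\label{eq:kibble}
1+\chi^2=(1-r^2)^{-m}\ \text{ for the vectors},\qquad 1+\chi^2=(1-r^4)^{-1}\ \text{ for their norms}.
\end{equation}
Since $\dim V_0=2$, the laws of $\cG$ under $\PP_\Sigma$ and $\QQ$ merge in total variation. It remains to bound the divergence of $(D_k,D_\ell)$ from independence given $\cG$.

Given $\cG$, the pair $(\theta_k,\theta_\ell)$ has density proportional to $\prod_h\exp(\kappa_h\theta_{kh}^\top\theta_{\ell h})$, with $|\kappa_h|\le2\varrho M_h$. We use three classical facts about spherical harmonics of degree $j$ in $\mathbb R^m$~\cite{atkinson}.
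\begin{itemize}
\item They form an irreducible space of dimension $N_j\le\frac1{j!}\prod_{p<j}(m+p)$.
\item Their zonal function is $G_j(q)=\E(q+\mathrm i\sqrt{1-q^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Hence $|G_j(q)|\le(|q|+C\sqrt{j/m})^j$.
\item By the Funk--Hecke formula, the Markov kernel proportional to $e^{\kappa\theta^\top\theta'}$ acts on them by the Bessel ratio $\sigma_j=I_{m/2-1+j}(\kappa)/I_{m/2-1}(\kappa)$. The power series gives $|\sigma_j|\le|\kappa|^j/\prod_{p<j}(m+2p)$.
\end{itemize}
In particular, $N_j\sigma_j^2\le(4\varrho^2M_h)^j/j!$ on $V_h$.

Let $A_i$ be the Markov operator that generates $D_i$ from $\theta_i$ and then resamples $\theta_i$ from its posterior given $D_i$. It commutes with the orthogonal group of each $V_h$. By Schur's lemma, it acts on harmonics of multidegree $\mathbf j=(j_h)_h$ as the scalar $\alpha_{i,\mathbf j}=\E\prod_hG_{j_h}(q_{ih})$, where the overlaps are between posterior copies given $D_i$. Lemma~\ref{le:2}, applied to $D_i$, gives for $J=\sum_hj_h$
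\[
|\alpha_{i,\mathbf j}|\prod_hM_h^{j_h/2}\le\E\big(\sqrt{X_i}+C\sqrt J\big)^J\le\big(C(\nu_i+\sqrt J)\big)^J .
\]
The quantity $1+\chi^2$ is the squared Hilbert--Schmidt norm of the conditional expectation operator between $D_k$ and $D_\ell$. This operator factors along the Markov chain $D_k\to\theta_k\to\theta_\ell\to D_\ell$. Therefore
\[
1+\chi^2=\sum_{\mathbf j}\alpha_{k,\mathbf j}\,\alpha_{\ell,\mathbf j}\prod_hN_{j_h}\sigma_{j_h}^2
\le\sum_{J\ge0}\frac{\big[C\varrho^2(\nu_k+\sqrt J)(\nu_\ell+\sqrt J)\big]^J}{J!}.
\]
For $J\ge1$ and $\nu_i\ge1$, we have $(\nu_k+\sqrt J)(\nu_\ell+\sqrt J)\le3R\sqrt J+J$. The $J$th term is thus at most $(C\varrho^2R/\sqrt J+C\varrho^2)^J$. The sum is bounded because $\varrho^2R=O(1)$ and $\varrho\to0$.
\end{proof}

\begin{theorem}[Optimality]\label{th:low}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $n\le cM$. Let $\epsilon_M\to0$, and let $\widetilde\Sigma_{k\ell}$ and $\widetilde L$ be any estimators based on all the data.
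\begin{enumerate}
\item[(a)] If $R_{k\ell}=O(1)$, then $\inf_{L\in\mathfrak L}\PP(|\widetilde\Sigma_{k\ell}-\Sigma_{k\ell}|\le\epsilon_M)\to0$.
\item[(b)] If $K$ is fixed, $|\cA|\ge2$ and $R_{k\ell}\to\infty$, then $\inf_{L\in\mathfrak L}\PP(|\widetilde\Sigma_{k\ell}-\Sigma_{k\ell}|\le\epsilon_MR_{k\ell}^{-1/2})\to0$. In particular, for $n\gg M^{1-1/s^\star}$,
\begin{equation}
\inf_{L\in\mathfrak L}\PP\big(\|\widetilde L-L\|^2\le\epsilon_M\,M^{s^\star-1}/n^{s^\star}\big)\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to argue along the subsequences of Lemma~\ref{le:3}. Suppose that $\Sigma_{k\ell}$ can range over an interval of length $\delta$ while the other entries stay fixed, $L$ stays in $\mathfrak L$, and $\varrho^2R_{k\ell}$ stays bounded. Choose $J_M\to\infty$ points in this interval, more than $2\epsilon_M\delta$ apart. The events that $\widetilde\Sigma_{k\ell}$ lies within $\epsilon_M\delta$ of these points are disjoint. One of them has $\QQ$-probability at most $1/J_M$. By contiguity, its probability at the corresponding parameter tends to zero. It remains to construct the intervals.

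(a) Take
\begin{equation}\label{eq:fam}
\Sigma=B+\tfrac12\one\one^\top,\qquad B=\tfrac12I+\tau(\mathbf e_k\mathbf e_\ell^\top+\mathbf e_\ell\mathbf e_k^\top),\qquad0\le\tau\le\tfrac14,
\end{equation}
where $\mathbf e_k$ is a coordinate vector. The matrix $B^{-1}$ has nonpositive off-diagonal entries, and $B^{-1}\one$ is positive. By the Sherman--Morrison formula, $\Sigma^{-1}$ is a generalized Laplacian. It lies in $\mathfrak L$, and $\varrho\le1$.

(b) Split the agents into two groups that separate $k$ from $\ell$, each containing at least a third of the anchors. Let $\Sigma^0$ have correlation $1/2$ within groups and $0$ between them. Put $\delta=R_{k\ell}^{-1/2}$. Subtract $\delta$ from every off-diagonal entry of $(\Sigma^0)^{-1}$, and rescale to unit variances. For large $M$, all edge weights are at least $\delta/2$. They remain positive when $\Sigma_{k\ell}$ moves by at most $c'\delta$, for a small constant $c'$. All resulting covariances are within $O(\delta)$ of $\Sigma^0$. Their inverses therefore lie in $\mathfrak L$, and $\varrho=O(\delta)$.

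For the last claim, take a pair with $s_k+s_\ell=s^\star$ and apply the bound to $(\widetilde L^{\dagger})_{k\ell}$.
\end{proof}

Theorems~\ref{th:up} and~\ref{th:low}(a) show that \emph{$\Sigma_{k\ell}$ can be estimated consistently, uniformly over $\mathfrak L$, if and only if $R_{k\ell}\to\infty$}. Indeed, bounded $R_{k\ell}$ forces $n=o(M)$, and samples beyond the first $M$ can be discarded. For fixed $K$, the condition reads $n\gg M^{1-1/(s_k+s_\ell)}$. Larger networks lower the threshold through $a$. Once $K\ge\sqrt M$, it is $n\gg\sqrt M$ for every pair, whatever the exponents.

Prior knowledge of the topology, as assumed in~\cite{wan2}, can also help. The next result says exactly when.

\begin{corollary}[Known structure]
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $K$ fixed and at least one anchor. Let $\mathfrak F$ be a compact family of connected Laplacians with unit variances. Take $n=\lfloor M^\gamma\rfloor$, where $\frac12<\gamma<1$ and $1/(1-\gamma)$ is not an integer. Then $L$ can be estimated consistently on $\mathfrak F$ if and only if it is determined within $\mathfrak F$ by the entries
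\[
\{\Sigma_{k\ell}:\ s_k+s_\ell<1/(1-\gamma)\}.
\]
\end{corollary}

\begin{proof}
By compactness, $\mathfrak F\subset\mathfrak L$ for some $\rho$. Theorem~\ref{th:up} estimates the listed entries consistently. If they determine $L$, the inverse map is continuous, and a minimum-distance fit is consistent.

Every other entry has $R_{k\ell}\to0$. The positive definite correlation matrices with given listed entries form an open convex set in the remaining entries. Any two of them are thus joined by finitely many changes of a single entry. By Lemma~\ref{le:3}, each change alters the law of the data by $o(1)$ in total variation.
\end{proof}

For instance, on a known tree rooted at an anchor $j$, a parent $k$ and its child $\ell$ satisfy $\Sigma_{k\ell}=\Sigma_{j\ell}/\Sigma_{jk}$. There $n\gg M^{1-1/(1+\max_ks_k)}$ is enough.

\section{The Role of Anchors and Cooperation}
The strategy~\eqref{eq:step1}--\eqref{eq:est} uses an anchor and a broadcast. We now show what is lost without either one.

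\begin{theorem}[Networks without anchors]\label{th:none}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $K$ fixed and $s_k\ge2$ for all $k$. If $n\le M/(128K)$, no entry $\Sigma_{k\ell}$ with $k\neq\ell$ can be estimated uniformly consistently, even over the family~\eqref{eq:fam}. If $n\ge CM$, with $C$ depending only on the channels, there is an estimator, based on exhaustive search, that is consistent at every connected $L$.
\end{theorem}

\begin{proof}
Condition on the norms $v_k=\|w_k\|$. Each direction $w_k/v_k$ is then uniform. Lemma~\ref{le:1} with $b=0$ gives
\begin{equation}\label{eq:l1}
n\lambda_1/\sqrt M\le Cn|v_k^2-1|/\sqrt M=O_P(1).
\end{equation}
By H\"older's inequality and~\eqref{eq:psi}, the divergence of the data from $\bigotimes_kQ_{0,v_k}^n$ satisfies
\[
1+\chi^2=\E_0\prod_k\Psi_k^n\le\prod_k(\E_0\Psi_k^{Kn})^{1/K}=O_P(1).
\]
As in~\eqref{eq:kl}, replacing each $v_k$ by $1$ costs $O_P(1)$ in Kullback--Leibler divergence. The law of the data is therefore contiguous to one that does not depend on $L$. The argument of Theorem~\ref{th:low}(a) applies.

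For the second claim, let $\phi_1=\sum_{j\ge1}f_jh_j$ be as in Theorem~\ref{th:up}, and put $F=\sum_jf_j^2>0$ and $\theta=w_1/\|w_1\|$. Choose $e$ to maximize $\widehat\E_{1,1}[T_1(d)\phi_1(e^\top u)]$ over a net of the unit sphere with a small fixed mesh and at most $C^M$ points. Dilation of the bounded function $\phi_1$ is continuous in Gaussian $L^2$. So the conditional mean of the objective is $\sum_jf_j^2(e^\top\theta)^j+o_P(1)$, uniformly in $e$. This series is at most $F|e^\top\theta|$, and it exceeds $0.9F$ at some net point.

Hoeffding's inequality and a union bound give $|e^\top\theta|\ge1/2$ with probability tending to one when $n\ge CM$. Since $w_k-\Sigma_{1k}w_1$ is independent of $e$, we have $\beta_k=\Sigma_{1k}\beta_1+o_P(1)$. All $|\beta_k|$ are thus bounded away from zero. By~\eqref{eq:y}, $|\widehat w_k^\top\widehat w_\ell|\to\Sigma_{k\ell}$ in probability, and inversion gives a consistent estimate of $L$.
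\end{proof}

Call a vector $x_k\in\mathbb R^M$ an \emph{equivariant non-cooperative estimate} if it is computed from the data and private randomness of agent $k$, and if applying an orthogonal map to the regressors applies the same map to its law. This includes stochastic gradient descent on any loss of $(u^\top w,d)$, with any stepsizes and number of passes, from a zero or independent isotropic initialization.

\begin{theorem}[Non-cooperative estimates]\label{th:nc}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $K$ fixed, $s_k,s_\ell\ge2$ and $n\le M/256$. No function of equivariant non-cooperative estimates $x_1,\dots,x_K$ estimates $\Sigma_{k\ell}$ uniformly consistently over the family~\eqref{eq:fam}, whatever the channels of the other agents.
\end{theorem}

\begin{proof}
Let $i\in\{k,\ell\}$. Let $\bar w_i$ and $\bar x_i$ be the directions of $w_i$ and $x_i$, with $\bar x_i$ drawn uniformly if $x_i=0$. Condition on $\|w_i\|$ and put $H=\E[\bar w_i\bar w_i^\top\mid D_i]$. If $q$ is the overlap of two posterior copies, Lemma~\ref{le:2} and~\eqref{eq:l1} give
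\begin{equation}\label{eq:weak}
\E(\bar w_i^\top\bar x_i)^2\le\E\|H\|_F\le(\E q^2)^{1/2}=O_P(M^{-1/2}).
\end{equation}
The bound on $\E\|H\|_F$ passes from quantized to general labels by martingale convergence.

Use the decomposition in Step~1 of Lemma~\ref{le:3} with $V=\mathbb R^M$, so that all other tasks are revealed. Let $\QQ$ make $w_k,w_\ell$ independent given $\cG_0$. By~\eqref{eq:kibble}, the true law of $\cG$ is contiguous to its law under $\QQ$.

Let $\psi_i$ be the direction of the component of $\bar x_i$ in $V_1$, and put $\tau_i=\psi_i^\top\theta_{i1}$. By equivariance, the part of $\bar x_i$ orthogonal to $w_i$ has a uniform direction given the tasks. With~\eqref{eq:weak}, this shows that the projection of $\bar x_i$ on $V_0$ has norm $O_P(M^{-1/4})$. Since $1/v_i=O_P(1)$, we also get $\tau_i=O_P(M^{-1/4})$.

Condition further on these projections, on $\|x_i\|$ and on $\tau_i$. By equivariance, their law given $\cG$ is the same under $\PP_\Sigma$ and $\QQ$, and they are independent of $(\theta_{k1},\theta_{\ell1})$. Only the pair $(\psi_k,\psi_\ell)$ remains. Under both laws it is orthogonally invariant in $V_1$, so it suffices to compare the laws of $\psi_k^\top\psi_\ell$. We have
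\[
\psi_k^\top\psi_\ell=\tau_\ell y+\sqrt{(1-\tau_\ell^2)(1-y^2)}\;\omega,\qquad y=\psi_k^\top\theta_{\ell1}.
\]
Here $|y|\le|\tau_k|+O_P(M^{-1/2})$, and $\omega$ is an independent coordinate of a uniform unit vector in $\mathbb R^{M-3}$. By Scheff\'e's lemma, the law of $\sqrt M\,\psi_k^\top\psi_\ell$ given $y$ is within $o_P(1)$ in total variation of $\mathcal N(\sqrt M\tau_\ell y,1)$. This mean is $O_P(1)$. Under $\QQ$, the two directions are independent and uniform, so the law converges to $\mathcal N(0,1)$ in total variation.

The law of the reported vectors is thus contiguous to one that does not involve $\Sigma_{k\ell}$. The argument of Theorem~\ref{th:low}(a) completes the proof.
\end{proof}

\section{Conclusion}
For Gaussian regressors and known single-index channels, the task graph of a fixed connected network can be learned from $o(M)$ samples per agent exactly when the network contains an anchor. Each relationship then appears at its own scale $M^{1-1/(s_k+s_\ell)}$, before any task can be estimated. One broadcast reaches this scale, whereas equivariant non-cooperative estimates cannot relate two non-anchor agents from $o(M)$ samples. Above the threshold, we proved that the rate is optimal for fixed networks with at least two anchors. Optimality of the rate with a single anchor, singular Laplacian priors and non-Gaussian regressors remain open.

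\end{document}
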